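# A short proof of total dual integrality for half-integral vertex covers on bipartite bidirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a totally unimodular matrix with two nonzero entries in each row, double some of its columns, and impose integral right-hand sides and integral bounds on the variables. Del Pia and Zambelli proved that this system becomes totally dual integral once certain Chvátal inequalities, indexed by paths, are added. We give a short proof of their theorem. Like the original, it starts from an integral dual solution of a totally unimodular extended system. The induction, the augmentations and the case analysis of the original are replaced by a single pairing argument, in which rounding terms $\pm\frac14$ cancel along walks. The same argument recovers their result that an integral optimal dual solution can be found in strongly polynomial time, for integral costs with a finite optimum.

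**Keywords:** Total dual integrality, totally unimodular matrices, bidirected graphs, Chvátal inequalities, cut-rank.

## 1 Introduction

Let $M=(\sigma_{e,v})$ be a matrix with rows indexed by $E$ and columns indexed by $N$. We assume that each row has exactly two nonzero entries and that $M$ is *totally unimodular*, that is, every square submatrix has determinant $0$ or $\pm1$. Fix $I\subseteq N$, put $L=N\setminus I$, and let $M_I$ be the result of doubling the columns indexed by $I$. Our subject is the system

$$M_Ix\ge b,\qquad l\le x\le u, \tag{1}$$

with $b,l,u$ integral. We also allow $l_v=-\infty$ and $u_v=+\infty$; any inequality involving an infinite bound is omitted.

A linear system is *totally dual integral* if, whenever an integral objective has a finite minimum over it, the dual linear program attains its optimum at an integral point. Del Pia and Zambelli [6] found a totally dual integral description of the integer hull of (1), which we now recall.

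Regard each row of $M$ as an edge joining the two columns in which it is nonzero. The graph $(N,E)$, which may have parallel edges, together with the signs $\sigma_{e,v}$ is called a *bipartite bidirected graph*. For a set or multiset $F$ of edges we write $b(F)=\sum_{e\in F}b_e$. An *$I$-path* is a path $P=(v_1,e_1,v_2,\dots,e_{k-1},v_k)$ with $k\ge2$ distinct nodes, where $v_1\in I$ and $v_2,\dots,v_{k-1}\in L$. Put

$$\gamma_1=\sigma_{e_1,v_1},\qquad \gamma_i=\tfrac12(\sigma_{e_{i-1},v_i}+\sigma_{e_i,v_i})\quad(1<i<k),\qquad \gamma_k=\sigma_{e_{k-1},v_k}.$$

The *$I$-path inequalities* are

$$\begin{aligned}
\sum_{i\le k}\gamma_ix_{v_i}&\ge\Big\lceil \frac{b(P)}2\Big\rceil &&\text{if } v_k\in I,\\
\sum_{i<k}\gamma_ix_{v_i}+\frac{\gamma_k+1}2\,x_{v_k}&\ge\Big\lceil \frac{b(P)+l_{v_k}}2\Big\rceil &&\text{if } v_k\in L,\\
\sum_{i<k}\gamma_ix_{v_i}+\frac{\gamma_k-1}2\,x_{v_k}&\ge\Big\lceil \frac{b(P)-u_{v_k}}2\Big\rceil &&\text{if } v_k\in L,
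\end{aligned}\tag{2}$$

where $P$ ranges over all $I$-paths. This is the family (3) of [6], with the cases $\gamma_k=\pm1$ written together.

We only need to know how these inequalities arise. The *half-sum* of a collection of inequalities is their sum divided by 2, with the right-hand side rounded up. Each inequality in (2) is the half-sum of the rows of $M_Ix\ge b$ along $P$, together with one bound on $x_{v_k}$ if $v_k\in L$. Its coefficients are integers, so it holds for every integral solution of (1). It is a $\{0,\frac12\}$-cut in the sense of Caprara and Fischetti [2].

**Example 1.** Let $I=\{p,q\}$ and $L=\{v\}$, and let (1) consist of $x_v-2x_p\ge1$ and $x_v-2x_q\ge0$. The $I$-path through $p,v,q$ gives $x_v-x_p-x_q\ge1$.

**Theorem 1** (Del Pia and Zambelli [6]). *For every totally unimodular matrix $M$ with two nonzero entries per row, every set $I$ of its columns, and all $b,l,u$ as above, the system (1), (2) is totally dual integral.*

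By a theorem of Edmonds and Giles [7], a totally dual integral system with integral data defines an integral polyhedron. Hence Theorem 1 has the following consequence, also from [6]. For the second assertion, apply the first to the matrix whose rows are those of $M$ and of $-M$.

**Corollary 1.** *Under the same assumptions, (1), (2) describes the integer hull of (1). Moreover, $M_I$ has cut-rank at most 1: for all integral $b,d,l,u$, the polyhedron $\{x: b\le M_Ix\le d,\ l\le x\le u\}$ has Chvátal rank at most 1.*

For $M\ge0$, $l=0$ and $u=+\infty$, the integer hull was first described by Conforti, Gerards and Zambelli [4], who projected an extended formulation of Conforti, Di Summa, Eisenbrand and Wolsey [3]. Corollary 1 is one of the tools in Del Pia's recent disproof of a conjecture of Gerards and Schrijver [5]. Zambelli [13] has recently given a strongly polynomial algorithm for the related mixed-integer problem with arbitrary rational right-hand sides; that result does not provide an inequality description.

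The only earlier proof of Theorem 1 that we know is the one in [6]. It first treats the case $M\ge0$, $l=0$, $u=+\infty$. An optimal dual solution on an extended graph is converted by induction on the total cost, using an auxiliary orientation, two kinds of reduction, and augmentations along paths and cycles of cost zero. The general case then takes a translation, a second doubling of the nodes, a restriction to a face, and a passage from trails to paths.

We keep two ideas from [6] and prove what we need about both. One is the extended system, which is close to those of [3, 4]. The other is the splitting of a cycle into two halves, used in Lemma 1. The new step is Lemma 2. We write each right-hand side of the extended system as $b_e/2$ plus a term $\pm\frac14$ for each end of $e$. The dual equations imply that these terms cancel at every node of $L$, and pairing opposite terms converts any integral dual solution, optimal or not, in one pass. Pairing edges of opposite kinds at each node is a classical device for finding alternating trails (Kotzig [10]), and balanced signings also occur in the work of Akhmedov and Babenko [1] on packing odd walks and trails.

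Besides linear programming duality, the proof of Theorem 1 uses two classical facts (see [12, Chapter 19]).

**Theorem 2** (Heller and Tompkins [8]). *A $\{0,\pm1\}$-matrix with at most two nonzero entries per row is totally unimodular if and only if some of its columns can be negated so that every row has at most one $+1$ and at most one $-1$.*

**Theorem 3** (Hoffman and Kruskal [9]). *If $B$ is totally unimodular and $\beta,\tilde c$ are integral, then each of the polyhedra $\{z:Bz\ge\beta\}$ and $\{y\ge0: B^\top y=\tilde c\}$ is the convex hull of its integral points.*

Section 2 proves Theorem 1 when the two nonzero entries of each row have opposite signs. Section 3 removes this assumption by a change of signs. Section 4, which is not needed for Theorem 1, turns the proof into an algorithm.

## 2 Directed case

**Theorem 4.** *If every row of $M$ has one $+1$ and one $-1$, then the system (1), (2) is totally dual integral.*

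Call an inequality $c^\top x\ge\delta$ *derivable* if some nonnegative integral combination of the inequalities (1), (2) reads $c^\top x\ge\delta'$ with $\delta'\ge\delta$. Sums of derivable inequalities are derivable. We must show that $c^\top x\ge\mu$ is derivable whenever $c$ is integral and the minimum $\mu$ of $c^\top x$ over (1), (2) is finite. The multipliers are then an integral dual solution, which is optimal by weak duality.

To treat rows and bounds alike, add a node $r\notin N$ and let $x_r$ stand for the constant $0$. Put $a_v=1$ for $v\in L$ and $a_v=2$ for $v\in I\cup\{r\}$. Define a set $A$ of arcs as follows.

- A row $e$ with $-1$ in column $v$ and $+1$ in column $w$ gives an arc $e=(v,w)$.
- A finite lower bound $l_v$ gives an arc $e=(r,v)$ with $b_e=a_vl_v$.
- A finite upper bound $u_v$ gives an arc $e=(v,r)$ with $b_e=-a_vu_v$.

The inequalities

$$g_e(x):=a_wx_w-a_vx_v\ \ge\ b_e,\qquad e=(v,w)\in A, \tag{3}$$

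are those of (1), except that the bounds at nodes of $I$ are doubled. In particular, they are derivable.

### 2.1 Half-sums

We view a finite multiset $F$ of arcs as an undirected multigraph, and call $F$ *even* if every node of $L$ has even degree in it.

**Lemma 1.** *If $F$ is even, then its half-sum*

$$\frac12\sum_{e\in F}g_e(x)\ \ge\ \Big\lceil\frac{b(F)}2\Big\rceil \tag{4}$$

*is derivable.*

*Proof.* A nonempty even multiset contains a cycle (possibly of length two), or a path whose two endnodes lie outside $L$ and whose inner nodes lie in $L$. Indeed, if there is no cycle, it is a forest with no leaf in $L$, and we can walk from a leaf to the next node outside $L$. Removing such a cycle or path leaves an even multiset, so $F$ can be partitioned into such cycles and paths. Since $\lceil\alpha\rceil+\lceil\alpha'\rceil\ge\lceil\alpha+\alpha'\rceil$, we may assume that $F$ is a single one of them.

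Let $F$ be a path. If it avoids $r$, then (4) is the first inequality of (2). If it is one arc joining $r$ to a node of $I$, then (4) is a bound in (1). Otherwise it consists of an $I$-path ending at a node of $L$ and the arc of a bound on that node, and (4) is the second or third inequality of (2).

Let $F$ be a cycle. Traverse it, and let $F_1$ and $F_2$ be its forward and backward arcs. By telescoping, $\sum_{e\in F_1}g_e(x)=\sum_{e\in F_2}g_e(x)$, so both sums equal the left-hand side of (4). One of the integers $b(F_1),b(F_2)$ is at least $\lceil b(F)/2\rceil$. Adding the inequalities (3) over that part derives (4). □

### 2.2 The extended system

Introduce two variables $z_v^+,z_v^-$ for each $v\in L$. For $v\in I$, both symbols denote a single variable $z_v$, and $z_r^+=z_r^-=0$. Define $\pi(z)\in\mathbb R^N$ by

$$\pi(z)_v=z_v^++z_v^-\quad(v\in L),\qquad \pi(z)_v=z_v\quad(v\in I),$$

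so that $a_v\pi(z)_v=z_v^++z_v^-$ for all $v\in N$. Identifying the superscripts $\pm$ with $\pm1$, we give each arc two inequalities:

$$z_w^t-z_v^s\ \ge\ \frac{b_e}2+\frac t4-\frac s4,\qquad e=(v,w)\in A,\quad s=\pm1,\quad t=(-1)^{b_e}s. \tag{5}$$

**Observation 1.** *The system (5) has a totally unimodular matrix and integral right-hand sides. The two inequalities of an arc $e$ add up to $g_e(\pi(z))\ge b_e$.*

*Proof.* Each row has at most one $+1$ and at most one $-1$, so Theorem 2 applies. The right-hand side is $b_e/2$ for even $b_e$ and $(b_e-s)/2$ for odd $b_e$. Finally, as $s$ takes both signs, so does $t$. □

**Lemma 2.** *If a finite multiset $Y$ of inequalities (5) has sum $c^\top\pi(z)\ge\delta$, then $c^\top x\ge\delta$ is derivable.*

*Proof.* Say that the inequality displayed in (5) has two *ends*: one at $w$ with *charge* $t/4$, and one at $v$ with *charge* $-s/4$. Its right-hand side is $b_e/2$ plus its two charges. Call a multiset of inequalities (5) *balanced* if the charges at each node of $L$ add up to zero. Call it a *chain* if it is balanced and has at most two ends outside $L$.

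For $v\in L$, four times the total charge of $Y$ at $v$ equals the coefficient of $z_v^+$ minus the coefficient of $z_v^-$ in the sum of $Y$. Both coefficients are $c_v$, so $Y$ is balanced. We can therefore pair, at every node of $L$, the positive ends with the negative ends. Each member of $Y$ has two ends, so the pairs link the members into open and closed sequences, each with at most two unpaired ends. This partitions $Y$ into chains.

Consider one chain, and let $F$ be the multiset of arcs of its members. The chain has equally many positive and negative ends at each node of $L$, so $F$ is even. All its charges cancel except at most two, so its right-hand sides add up to at most $b(F)/2+1/2$. This sum is an integer, and hence it is at most $\lceil b(F)/2\rceil$.

Now add the half-sums (4) over all the chains. By Lemma 1 the result is derivable, and we have just seen that its right-hand side is at least $\delta$. To find its left-hand side, substitute $z_v^+=z_v^-=a_vx_v/2$ in the sum of $Y$. Then $\pi(z)=x$, and a member with arc $e$ contributes $g_e(x)/2$. So the left-hand side is $c^\top x$. □

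**Example 2.** In Example 1, the system (5) contains $z_v^+-z_p\ge1$ and $z_v^--z_q\ge0$, and these two inequalities form a chain. Their charges at $v$ cancel. The charges at $p$ and $q$ are both $\frac14$, and they account for the rounding from $\frac12$ to $1$ in $x_v-x_p-x_q\ge1$.

### 2.3 Proof of Theorem 4

Let $c$ be integral, and suppose that the minimum $\mu$ of $c^\top x$ over (1), (2) is finite. Write (5) as $Bz\ge\beta$, define the integral vector $\tilde c$ by $\tilde c^\top z=c^\top\pi(z)$, and consider the dual pair

$$\min\{\tilde c^\top z: Bz\ge\beta\},\qquad \max\{\beta^\top y: B^\top y=\tilde c,\ y\ge0\}. \tag{6}$$

Since $\mu$ is finite, $c^\top x$ is a nonnegative combination of the left-hand sides of (1), (2), and hence of the forms $g_e(x)$. By Observation 1, $\tilde c^\top$ is then a nonnegative combination of the rows of $B$. Thus the maximization problem is feasible.

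We claim that it has an integral solution $y$ with $\beta^\top y\ge\mu$. If it is unbounded, this follows from Theorem 3. Otherwise, by duality and Theorem 3, the two problems have integral optimal solutions $z$ and $y$ of equal value. By Observation 1, $\pi(z)$ is an integral solution of (1), so it also satisfies (2). Therefore $\beta^\top y=c^\top\pi(z)\ge\mu$, as claimed.

Apply Lemma 2 to the multiset with multiplicities $y$. It shows that $c^\top x\ge\mu$ is derivable. □

## 3 General case

*Proof of Theorem 1.* By Theorem 2, negating the columns in some set $S\subseteq N$ leaves one $+1$ and one $-1$ in each row of $M$. Substitute $-x_v$ for $x_v$ for all $v\in S$. This turns (1) into a system of the kind treated in Theorem 4, with bounds $-u_v\le x_v\le-l_v$ for $v\in S$. The $I$-paths are unchanged, and the substitution commutes with taking half-sums, so (2) turns into the $I$-path inequalities of the new system. Negating columns preserves total dual integrality, because negating the same entries of the objective gives back the same dual program. Theorem 4 now applies. □

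## 4 Polynomial time solvability

The argument also yields the algorithmic result of [6], using one minimum cost flow computation. We count division by 2 with rounding as an arithmetic operation, as is already needed to write down (2). A dual solution is given by listing its nonzero entries.

**Theorem 5** (Del Pia and Zambelli [6]). *Let $M,I,b,l,u$ be as in Theorem 1, and let $c$ be an integral vector such that $c^\top x$ has a finite minimum $\mu$ over (1), (2). Then an integral optimal dual solution can be computed in strongly polynomial time.*

*Proof.* The set $S$ of Section 3 is found by a graph search, so we may assume the directed case. By Lemma 2, no integral solution of the maximization problem in (6) has value above $\mu$. By Theorem 3 and Section 2.3, its optimum is therefore $\mu$. This problem is a minimum cost flow problem with the redundant equation of the node $r$ left out. An integral optimal solution $y$ can thus be found in strongly polynomial time (Orlin [11]). It remains to split the corresponding balanced multiset $Y$ into chains without listing its members one by one.

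Let the *type* of an end be its node together with its charge. While $Y$ is nonempty, build a walk from its members, using each copy at most once. Depart first through an end outside $L$ if there is one, and through any end otherwise. After arriving at $v\in L$ through an end of charge $-\theta$, depart through an unused end of type $(v,\theta)$. Stop on arriving outside $L$, or when the required type is that of an earlier departure. In the latter case, discard the part of the walk before that departure.

The walk cannot get stuck. When a departure of type $(v,\theta)$ is required and none has yet occurred, the ends used at $v$ have total charge $-\theta$ or $-2\theta$. As $Y$ is balanced, an unused end of type $(v,\theta)$ exists.

The members of the resulting walk form a chain $K$, since the walk either starts and ends outside $L$ or closes up with opposite charges. Its departures have distinct types. Hence $K$ has at most $2|L|+1$ members and contains each inequality at most twice.

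Remove from $Y$ the largest possible number $\lambda_K$ of copies of $K$, and update $y$. What remains is balanced, and $\sum_j\min\{y_j,2\}$ has decreased. So $Y$ is exhausted after at most $4|A|$ rounds. For each chain $K$ found, carry out the proof of Lemma 1 on its arcs and multiply the resulting multipliers by $\lambda_K$. As in the proof of Lemma 2, the total is an integral dual solution of value at least $\mu$, and so it is optimal. □
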